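# Monitor to Decide: Minimax Regret of Blind Smoothed Online Quadratic Optimization with Well-Conditioned, Drifting Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

In **blind smoothed online quadratic optimization**, a player follows a martingale of minimizers, pays for movement, and observes one noisy value of an unknown quadratic hitting cost per round. Bhuyan, Mukherjee and Wierman obtain $O(\sqrt T)$ dynamic regret when the curvature matrix is fixed. We determine the optimal regret when the matrix may drift, with total variation at most a known $V\ge0$ and eigenvalues in a known interval $[\mu,L]$, $0<\mu<L$. For dimension $d\ge2$, increments with conditional covariance at most $I$, and noise cap $\bar\eta\ge\sqrt d$, the **minimax regret** is, up to factors depending only on $\mu$ and $L$,

$$\min\Big\{dT,\ \ d^2(\bar\eta^2T)^{1/3}+\sqrt{\bar\eta\, dVT\,(d^2+\log_+N)}\Big\},\qquad N=\frac{T}{\bar\eta}\min\{V^3,V^{-1}\}.$$

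The logarithm is necessary, and it is added to $d^2$ rather than multiplied by it. With the other parameters fixed, $O(\sqrt T)$ regret is attainable exactly when $V=O(1/\log T)$. The lower bound holds for all randomized algorithms, even with i.i.d. noise. The matching algorithm tolerates adversarial noise.

## 1 Introduction

A decision-maker who learns a cost function from experience has two jobs. It must estimate the function, and it must notice when the estimate has become stale. When the only feedback is the cost of its own action, both jobs may require deliberately poor actions.

Smoothed online quadratic optimization (SOQO) is a simple setting in which to price these jobs. In each of $T$ rounds, a player sees a location $v_t\in\mathbb R^d$, chooses $x_t$, and pays $\frac12(x_t-v_t)^TA(x_t-v_t)+\frac12\|x_t-x_{t-1}\|^2$. Bhuyan, Mukherjee and Wierman [1] introduced the blind version, where $A$ is unknown and only a noisy value of the hitting cost is observed. Their algorithm SCaLE makes $O(d^2)$ large probes, estimates $A$ once, and attains $O(\sqrt T)$ dynamic regret.

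We ask how far this guarantee can be improved, both in its rate and in its requirement that $A$ stay fixed. For well-conditioned matrices in dimension at least two, we answer both questions up to constant factors. The main contribution is a lower bound showing that **changes of different sizes must be monitored separately, and that the costs of doing so add up**. As a result, every fixed positive variation budget forces regret $\Omega(\sqrt{T\log T})$. An algorithm with heavy-tailed probe lengths matches the bound. The special case without drift has rate $T^{1/3}$.

## 2 Motivation and Related Works

For a known matrix and martingale minimizers, the optimal online policy is the interpolation rule LAI of [3]. The closest works to ours are [1] and its extended version [2], which both assume a fixed matrix. The latter proves $O(\sqrt T)$ regret at full rank and $O(T^{2/3})$ regret at lower rank. It also states an $\Omega(\sqrt T)$ bound for a restricted class of interpolation algorithms, which does not contain ours. The bound in [1, Theorem 4.3] is linear in the estimation error. We use a quadratic dependence, familiar from certainty-equivalent control [4].

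Variation budgets are a standard model of non-stationarity [5]. With free noisy observations, a bounded scalar sequence can be tracked with squared error $\tilde O(T^{1/3}V^{2/3})$, apart from lower-order terms [6]. Tracking with a fixed price per observation appears in [7, 8], and [8] obtains the rate $\sqrt{\lambda VT}$ for refreshes of price $\lambda$. In our problem the player also chooses the precision of each observation, and this choice produces the logarithm.

In linear quadratic control with known costs and drifting dynamics, Luo, Gupta and Kolar [9] obtain the rate $V^{2/5}T^{3/5}$, up to logarithmic and dimension-dependent factors, without knowing $V$. Like [10], they run randomly scheduled tests at several scales. We borrow that idea and combine it with dead-zone projection [11] and the randomized Kaczmarz analysis [12].

Our lower bounds use three existing ideas. A change can be hidden in a poorly explored window [13]. Low regret limits the information that a controller collects [14]. Logarithmic Sobolev inequalities bound mutual information [15]. The new step is to superpose changes at all scales and prove that their costs accumulate, even against a player who adapts to the changes it has seen. This lets us answer the following question:

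> *What is the exact order of the regret needed to **keep a curvature estimate current** from noisy bandit feedback?*

## 3 Model and Preliminaries

Fix $0<\mu<L$ and let $\mathcal K$ be the set of symmetric $d\times d$ matrices with spectrum in $[\mu,L]$. The symbols $\lesssim,\gtrsim,\asymp$ hide constants depending only on $\mu$ and $L$. Unmarked norms are Euclidean or operator norms, and $\log_+x=\log\max\{1,x\}$.

Before play, the environment fixes hidden matrices $A_1,\dots,A_T\in\mathcal K$ with variation

$$\sum_{t<T}\|A_{t+1}-A_t\|_F\le V.$$

Start at $x_0=v_0=0$. In round $t$, the player sees $v_t$ and chooses $x_t\in\mathbb R^d$. It pays $f_t(x_t)+\frac12\|x_t-x_{t-1}\|^2$, where $f_t(x)=\frac12(x-v_t)^TA_t(x-v_t)$. It then observes

$$y_t=f_t(x_t)+\eta_t,\qquad|\eta_t|\le\bar\eta.$$

The noise may depend on the whole history, including $x_t$. Let $\mathcal F_t$ denote the history through round $t$. The increments $\xi_t=v_t-v_{t-1}$ satisfy

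$$\mathbb E[\xi_t\mid\mathcal F_{t-1}]=0,\qquad \mathbb E[\xi_t\xi_t^T\mid\mathcal F_{t-1}]\preceq\sigma^2I.$$

The player knows $\mu,L,\sigma,\bar\eta,V,T$ and may use fresh randomness in each round. For $V=0$, this is the model of [1] with a known eigenvalue ceiling and a conditional bound on the covariance.

**Performance metric:** $\mathrm{Regret}_{\rm ALG}[1,T]$ is the expected cost of ALG minus that of the best online policy that knows $A_1,\dots,A_T$. The minimax regret $\mathfrak R(T,V)$ is the infimum over algorithms of the supremum of this regret over environments.

For $A\in\mathcal K$, define the stationary gain $\Gamma(A)$ by replacing each eigenvalue $\lambda$ of $A$ with the root $c\in(0,1)$ of $c+c^{-1}=2+\lambda$.

### 3.1 A Trade-off at Every Scale

The following heuristic explains the rate and is not used in the proofs. Treat $d,\sigma,\bar\eta$ as constants. An error $\epsilon$ in the matrix costs about $\epsilon^2$ per round. To see that error through the noise, the player can move a distance $\epsilon^{-1/2}$ from $v_t$, at cost $1/\epsilon$.

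Suppose such probes are made at frequency $p$. They cost $Tp/\epsilon$ in total. The environment can afford $V/\epsilon$ changes of size $\epsilon$, each of which goes unnoticed for $1/p$ rounds. The resulting regret is

$$\frac{Tp}{\epsilon}+\frac{V\epsilon}{p}\ \ge\ 2\sqrt{VT}.$$

The right side does not depend on $\epsilon$, so all scales are equally dangerous. A short probe misses small changes, while long probes are too expensive to repeat at the frequency that large changes demand. Dividing the budget among $K$ scales should therefore force regret $K\sqrt{VT/K}=\sqrt{KVT}$.

## 4 Randomized Monitoring, Estimation, and Exploitation

Define

$$Q=d^2(\sigma^2\bar\eta^2T)^{1/3}+\sqrt{\sigma^2\bar\eta\,dVT\,(d^2+\log_+N)},\qquad N=\frac{\sigma^2T}{\bar\eta}\min\{V^3,V^{-1}\},$$

with $N=0$ when $V=0$.

**Theorem 4.1.** *For all $d\ge2$, $T\ge1$, $V\ge0$, $\sigma>0$ and $\bar\eta\ge\sqrt d\,\sigma^2$,*

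$$\mathfrak R(T,V)\asymp\min\{\sigma^2dT,\ Q\}.$$

*Algorithm 1 attains the upper bound. The lower bound holds even when the noise is i.i.d. with a known symmetric density and $v_t$ is a random walk with bounded i.i.d. increments in a known subspace.*

Dividing positions by $\sigma$ divides costs and noise by $\sigma^2$. We therefore state the algorithm, and give all proofs in the appendices, with $\sigma=1$.

---

**Algorithm 1** Multi-scale monitoring

If $Q>dT$, play $x_t=v_t$ throughout. Otherwise proceed as follows.

**Initialize:** $\hat A=\mu I$, counter $j=0$, and

$$\epsilon_*=\sqrt{Q/T},\qquad D=(1+L)\sqrt d,\qquad \nu=10^{-7}d^{-2},$$
$$H=\min\{\epsilon_*+V,\ D\},\qquad \alpha=\min\{1/H,\ (\epsilon_*+V)/Q\}.$$

**For** $t=1,\dots,T$, use the first case that applies:

1. *Warm-up.* If $D(1-\nu)^{t-1}>\epsilon_*$, call Probe$(D(1-\nu)^{t-1})$.
2. *Burst.* If $j>0$, call Probe$(\epsilon_*)$ and decrease $j$ by one.
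3. *Quiet.* Draw $U_t$ uniformly from $[0,1]$. If $U_t\le\alpha H$, call Probe$(\max\{\epsilon_*,U_t/\alpha\})$. Otherwise play $x_t=\Gamma(\hat A)x_{t-1}+(I-\Gamma(\hat A))v_t$.

After each alarm in a burst or quiet round, increase $j$ by $800$.

**Probe$(\epsilon)$:** Draw $g\sim\mathcal N(0,I)$, set $u=\sqrt{6\bar\eta/\epsilon}\,g$, and play $x_t=v_t+u$. Let $r=y_t-\frac12u^T\hat Au$. If $|r|\ge2\bar\eta$ and $\|g\|^2\le20d$, raise an *alarm* and set

$$\hat A\leftarrow\mathrm{Proj}_{\mathcal K}\Big(\hat A+\frac{2(r-\bar\eta\operatorname{sgn}r)}{\|u\|^4}\,uu^T\Big).$$

Here $\mathrm{Proj}_{\mathcal K}$ is the Frobenius projection, which clips eigenvalues to $[\mu,L]$.

---

One probe of sufficient length detects an error with constant probability, whereas repairing the error takes order $d^2$ probes. Algorithm 1 pays for detection at every scale, but pays for repair only after an alarm. This separation gives the sum $d^2+\log_+N$. Two separate lower bounds show that both terms are needed.

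**Theorem 4.2 (Estimation).** *Under the assumptions of Theorem 4.1 with $\sigma=1$,*

$$\mathfrak R(T,V)\gtrsim\min\Big\{dT,\ d^2(\bar\eta^2T)^{1/3}+\sqrt{\bar\eta d^3VT}\Big\}.$$

**Theorem 4.3 (Monitoring).** *Under the same assumptions, if $\log_+ N\ge8d^2$, then*

$$\mathfrak R(T,V)\gtrsim\sqrt{\bar\eta\,dVT\log N}.$$

When $\log_+N<8d^2$, Theorem 4.2 alone gives the lower bound in Theorem 4.1. Otherwise, take the larger of the two bounds.

**Corollary 4.4.** *Fix $d\ge2$, $0<\mu<L$, and any $\sigma,\bar\eta>0$. As $T\to\infty$, with $V$ allowed to depend on $T$:*

1. *$\mathfrak R(T,V)=\Theta(T^{1/3})$ if and only if $V=O(T^{-1/3})$.*
2. *$\mathfrak R(T,V)=O(\sqrt T)$ if and only if $V=O(1/\log T)$.*
3. *For every fixed $V>0$, $\mathfrak R(T,V)=\Theta(\sqrt{T\log T})$.*

*Proof.* The minimax regret is nondecreasing in $\sigma$ and in $\bar\eta$. If $\bar\eta<\sqrt d\sigma^2$, increase $\bar\eta$ for the upper bound and decrease $\sigma$ for the lower bound. Theorem 4.1 then gives the order

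$$\min\Big\{T,\ T^{1/3}+\sqrt{VT\big(1+\log_+(T\min\{V^3,V^{-1}\})\big)}\Big\},$$

from which the three claims follow. ∎

**Remark 4.5.** Theorem 4.1 is a worst-case statement, and particular laws of the increments and noise may allow smaller regret. We do not determine the dependence on $\mu$ and $L$, the sharp dependence on $\bar\eta$ below $\sqrt d\sigma^2$, or the cost of not knowing $V$.

## A Regret Identity and Perturbation Bounds

From now on, $\sigma=1$ and $\bar\eta\ge\sqrt d$. Following [3], set

$$C_{T+1}=I,\qquad C_t^{-1}=2I+A_t-C_{t+1}.$$

Let $\rho=1/(1+\mu)$. Induction gives $(2+L)^{-1}I\preceq C_t\preceq\rho I$ for $t\le T$. Also $0\prec\Gamma(A)\preceq\rho I$. Write

$$u_t=x_t-v_t,\qquad z_t=x_{t-1}-v_t=u_{t-1}-\xi_t,\qquad w_t=u_t-C_tz_t.$$

**Lemma A.1.** *Every algorithm satisfies*

$$\mathrm{Regret}[1,T]=\tfrac12\sum_t\mathbb E[w_t^TC_t^{-1}w_t]\asymp\sum_t\mathbb E\|w_t\|^2.$$

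*Proof.* If some $u_t$ is not square integrable, all three expressions are infinite. Otherwise, complete the square:

$$u_t^TA_tu_t+\|u_t-z_t\|^2+u_t^T(I-C_{t+1})u_t=w_t^TC_t^{-1}w_t+z_t^T(I-C_t)z_t.$$

By the martingale property, the last term has expectation $\mathbb E[u_{t-1}^T(I-C_t)u_{t-1}]+\mathbb E[\xi_t^T(I-C_t)\xi_t]$. After telescoping, the expected cost equals

$$\tfrac12\sum_t\mathbb E[w_t^TC_t^{-1}w_t]+\tfrac12\sum_t\mathbb E[\xi_t^T(I-C_t)\xi_t].$$

The informed policy $u_t=C_tz_t$ makes the first sum zero. ∎

Let $a=(\mu+L)/2$, and let $\bar c_tI$ be the gains of the constant sequence $A_t=aI$.

**Lemma A.2.** *The gains have the following properties.*

*(a) $\|\Gamma(A)-\Gamma(A')\|_F\lesssim\|A-A'\|_F$ for $A,A'\in\mathcal K$.*

*(b) $\sum_t\|C_t-\Gamma(A_t)\|_F^2\lesssim d+\sqrt d\,V$.*

*(c) $\|C_t-\bar c_tI\|\le\sum_{s=t}^T\rho^{2(s-t+1)}\|A_s-aI\|$.*

*(d) There is $0<\delta_0\le\min\{1,(L-\mu)/2\}$, depending only on $\mu,L$, with the following property. Suppose two sequences stay within operator distance $\delta_0$ of $aI$, and that $A_s-A_s'$ equals $\Delta$ for $t\le s\le t_1$ and zero for $s>t_1$, where $t_1\ge t$. Then, for a scalar $\omega\ge(2+L)^{-2}$,*

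$$\|C_t'-C_t-\omega\Delta\|_F\le\tfrac\omega2\|\Delta\|_F.$$

*Proof.* Any two solutions of the recursion, including the stationary solutions $\Gamma(\cdot)$, satisfy

$$C_t'-C_t=C_t\,(A_t-A_t'+C_{t+1}'-C_{t+1})\,C_t'.\tag{A.1}$$

Applying this to two stationary solutions gives (a), with constant $\rho^2/(1-\rho^2)$. Iterating it gives (c).

For (b), put $b_t=\|C_t-\Gamma(A_t)\|_F\le\sqrt d$. By (A.1) and (a),

$$b_t\le\rho^2b_{t+1}+O(\|A_{t+1}-A_t\|_F)\qquad(t<T).$$

Hence $\sum_tb_t\lesssim\sqrt d+V$. Multiplying by $\max_tb_t\le\sqrt d$ proves (b).

For (d), iteration gives

$$C_t'-C_t=\sum_{s=t}^{t_1}C_t\cdots C_s\,\Delta\,C_s'\cdots C_t'.$$

Replace every gain by the corresponding $\bar c_iI$. The sum becomes $\omega\Delta$ with $\omega\ge\bar c_t^2$. By (c), the $j$th term changes by $O(j\rho^{2j-1}\delta_0\|\Delta\|_F)$. These errors sum to $O(\delta_0\|\Delta\|_F)$, so a sufficiently small $\delta_0$ works. ∎

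## B Proof of the Upper Bound

Playing $x_t=v_t$ costs at most $dT/2$ in expectation, so assume $Q\le dT$. Then $V\le T$ and $\epsilon_*\le\sqrt d$. The definitions give

$$T\epsilon_*^2=Q,\qquad \frac{\bar\eta d^3}{\epsilon_*}\le Q,\qquad \frac{\bar\eta d^3V}{\epsilon_*^2}\le Q,\qquad d+\sqrt dV\le2Q,\qquad\frac{\epsilon_*+V}{\alpha}\lesssim Q.\tag{B.1}$$

We also have

$$\bar\eta d\,\alpha T\,\big(1+\log(H/\epsilon_*)\big)\lesssim Q.\tag{B.2}$$

Indeed, if $V\le\epsilon_*$, then $H\le2\epsilon_*$ and the left side is $O(\bar\eta d/\epsilon_*)$. If $V>\epsilon_*$, then $H\lesssim\sqrt d\min\{V,1\}$ and $\epsilon_*^4\ge\bar\eta d^3V/T$, so $(H/\epsilon_*)^4\lesssim N$. The left side is then $O(\bar\eta dVT(1+\log_+N)/Q)=O(Q)$.

Let $\hat A_t$ and $j_t$ be the estimate and counter at the start of round $t$. Set $A_{T+1}=A_T$ and

$$\Phi_t=\|A_t-\hat A_t\|_F,\qquad\Phi_t^+=\|A_t-\hat A_{t+1}\|_F.$$

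Then $\Phi_t\le D$ and $\Phi_{t+1}\le\Phi_t^++\|A_{t+1}-A_t\|_F$.

**Lemma B.1.** *In every round, $\Phi_t^+\le\Phi_t$. Conditional on the past and on a call to Probe$(\epsilon)$:*

*(a) If $\Phi_t\ge\epsilon$, then $\mathbb P(\mathrm{alarm})\ge1/400$ and $\mathbb E(\Phi_t^+)^2\le(1-4\nu)\Phi_t^2$.*

*(b) In all cases, $\mathbb E[\Phi_t-\Phi_t^+]\ge\nu\epsilon\,\mathbb P(\mathrm{alarm})$.*

*Proof.* On an alarm, the estimate is projected onto the slab $\{M:|y_t-\frac12u^TMu|\le\bar\eta\}$ and then onto $\mathcal K$. Both convex sets contain $A_t$. The first projection moves the estimate a distance

$$\delta=\frac{2(|r|-\bar\eta)}{\|u\|^2}\ge\frac{|r|\epsilon}{120\bar\eta d}\ge\frac{\epsilon}{60d},$$

and therefore $(\Phi_t^+)^2\le\Phi_t^2-\delta^2$.

Let $S=g^T(A_t-\hat A_t)g$, so that $r=3\bar\eta S/\epsilon+\eta_t$. We have $\mathbb ES^2\ge2\Phi_t^2$. Gaussian hypercontractivity for quadratic polynomials gives $\mathbb ES^4\le81(\mathbb ES^2)^2$. By the Paley–Zygmund inequality, $\mathbb P(|S|\ge\Phi_t)\ge1/324$. Moreover,

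$$\mathbb P(\|g\|^2>20d)\le(\sqrt2e^{-5})^d<10^{-4}.$$

Thus $|S|\ge\Phi_t$ and $\|g\|^2\le20d$ hold together with probability at least $1/400$. If $\Phi_t\ge\epsilon$, this event forces $|r|\ge2\bar\eta\Phi_t/\epsilon$, whatever the noise. It therefore causes an alarm with $\delta\ge\Phi_t/(60d)$. This proves (a).

For $\Phi_t\ge\epsilon$, part (b) follows from (a) and Jensen's inequality. For $\Phi_t<\epsilon$, every alarm gives $\Phi_t-\Phi_t^+\ge\delta^2/(2\epsilon)\ge\nu\epsilon$. ∎

**Step 1: Warm-up.** Call $\|u_t\|^2$ the *energy* of a probe. Its conditional mean is $6\bar\eta d/\epsilon$. By a geometric sum, the expected warm-up energy is at most $6\bar\eta d/(\nu\epsilon_*)\lesssim Q$.

Let $m$ be the number of warm-up rounds. If $m=T$, go directly to Step 4. Otherwise, put $\epsilon^{(t)}=D(1-\nu)^{t-1}$. For $t\le m$, Lemma B.1 gives

$$\mathbb E(\Phi_t^+)^2\le(1-4\nu)\,\mathbb E\Phi_t^2+4\nu(\epsilon^{(t)})^2.$$

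Using Minkowski's inequality and $\sqrt{1-3\nu}\le1-\nu$, induction yields

$$(\mathbb E\Phi_t^2)^{1/2}\le2\epsilon^{(t)}+\sum_{s<t}\|A_{s+1}-A_s\|_F\qquad(t\le m+1).$$

Hence $Z=\Phi_{m+1}+V$ satisfies $(\mathbb EZ^2)^{1/2}\le2(\epsilon_*+V)$. On every path, $\Phi_t\le Z$ for $t>m$, and $\sum_{t>m}(\Phi_t-\Phi_t^+)\le Z$.

**Step 2: Energy of later probes.** By Lemma B.1(b), the expected number of alarms after warm-up is at most $\mathbb EZ/(\nu\epsilon_*)$. Each creates at most $800$ burst rounds. By (B.1), the expected burst energy is

$$O\big(\bar\eta d^3(\epsilon_*+V)/\epsilon_*^2\big)=O(Q).$$

A quiet round has expected probe energy $6\bar\eta d\alpha(1+\log(H/\epsilon_*))$. By (B.2), quiet rounds also contribute $O(Q)$.

**Step 3: Error in quiet rounds.** Put $\theta=1-1/800$, so that $\theta^{800}\le1/2$, and consider

$$\Psi_t=(\Phi_t-\epsilon_*)_+\,\theta^{j_t}.$$

We first account for the player's update, with $A_t$ held fixed. If $\Phi_t\le\epsilon_*$, the potential stays zero. Suppose $\Phi_t>\epsilon_*$. The first factor cannot increase.

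- In a burst round, the second factor is multiplied in expectation by at most $\theta^{-1}(1-\frac1{400}\cdot\frac12)=1$.
- In a quiet round, an alarm has probability at least $\alpha\min\{\Phi_t,H\}/400$, and it at least halves the potential.

The subsequent change of matrix adds at most $\|A_{t+1}-A_t\|_F$. Summing over rounds gives

$$\mathbb E\Big[\sum_{t\text{ quiet}}\min\{\Phi_t,H\}\,(\Phi_t-\epsilon_*)_+\ \Big|\ \mathcal F_m\Big]\le\frac{800Z}{\alpha}.$$

Since $\Phi_t\le\min\{Z,D\}$, we have $\Phi_t\le\big(1+\frac Z{\epsilon_*+V}\big)\min\{\Phi_t,H\}$. The second-moment bound on $Z$ and (B.1) now give

$$\mathbb E\sum_{t\text{ quiet}}\Phi_t^2\lesssim T\epsilon_*^2+\frac{\epsilon_*+V}{\alpha}\lesssim Q.\tag{B.3}$$

**Step 4: From error to regret.** For each $t$, let $\tau<t$ be the last preceding probe round, or zero if there is none. The estimate $\hat A_s$ is constant for $\tau<s\le t$, and

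$$z_t=\Gamma(\hat A_t)^{t-1-\tau}u_\tau-\sum_{s=\tau+1}^t\Gamma(\hat A_s)^{t-s}\xi_s.$$

In a probe round, $\|w_t\|\le\|u_t\|+\|z_t\|$. In any other round, $w_t=(\Gamma(\hat A_t)-C_t)z_t$. The probes $u_t$ and the geometrically decaying terms involving $u_\tau$ thus contribute at most a constant times the total probe energy to $\sum_t\|w_t\|^2$. In expectation this is $O(Q)$. It remains to bound the terms involving the increments.

In a warm-up or burst round, $\tau=t-1$ and the type of the round is $\mathcal F_{t-1}$-measurable. The increment contributes $O(d)$. This is at most a constant times the probe's mean energy, because $\epsilon\le D\lesssim\bar\eta$.

For quiet probes, $U_t$ is independent of $\xi_1,\dots,\xi_t$. The increments contribute $O(d\alpha HT)$ in total, which is $O(Q)$ by $H\lesssim\bar\eta$ and (B.2).

If $t$ is not a probe round, every $s\in(\tau,t]$ is quiet. Both $\hat A_s$ and the event that $s$ is quiet are $\mathcal F_{s-1}$-measurable. Apply Cauchy–Schwarz with weights $\rho^{t-s}$, and then the covariance bound. The total contribution of these rounds is at most a constant times

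$$\sum_{s\le t}\rho^{t-s}\,\mathbb E\Big[\mathbf 1_{\{s\text{ quiet}\}}\|\Gamma(\hat A_s)-C_t\|_F^2\Big].$$

By Lemma A.2(a), the norm is $O(\Phi_s+\|A_s-A_t\|_F+\|\Gamma(A_t)-C_t\|_F)$. Also

$$\sum_{s\le t}\rho^{t-s}\|A_s-A_t\|_F^2\le DV\sum_{i\ge1}i\rho^i\lesssim\sqrt dV.$$

By (B.3), Lemma A.2(b) and (B.1), the contribution is $O(Q)$. Lemma A.1 completes the proof. ∎

## C Proofs of the Lower Bounds

### C.1 The hard family

As in the first rounds of the example in [1, Section 3.1], the minimizer moves inside a subspace. We hide the unknown parameter in the coupling between that subspace and its complement.

Let $n=\lfloor d/2\rfloor\ge d/3$, and let $\Pi$ project onto the first $n$ coordinates. These coordinates of $\xi_t$ are independent uniform signs, and all others are zero. Write $p_t$ and $q_t$ for the first and second groups of $n$ coordinates of $u_t$. Take

$$A_t=aI+J(\Theta_t),\qquad J(\Theta)=\begin{pmatrix}0&\Theta\\\Theta^T&0\end{pmatrix},\qquad\Theta_t\in\mathbb R^{n\times n},\quad\|\Theta_t\|\le\delta_0,$$

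padding $J$ with zeros if $d$ is odd. The observation is

$$y_t=\tfrac a2\|u_t\|^2+p_t^T\Theta_tq_t+\eta_t.$$

The variables $\eta_t/\bar\eta$ are i.i.d. with density $\varphi^2$, where $\varphi(x)=\cos(\pi x/2)\mathbf 1_{\{|x|\le1\}}$. This density is log-concave and at most one. Since $\int(\varphi')^2=\pi^2/4$,

$$\int\varphi(x)\varphi(x-h)\,dx\ge1-2\min\{1,h^2\}.\tag{C.1}$$

Note that $\|J(\Theta)\|_F=\sqrt2\|\Theta\|_F$ and $\|J(\Theta)\Pi\|_F=\|\Theta\|_F$. In the setting of Lemma A.2(d) with $\Delta=J(\Theta)$, it follows that

$$\|(C_t'-C_t)\Pi\|_F\ge3c_1\|\Theta\|_F\tag{C.2}$$

for a constant $c_1>0$.

The next lemma bounds the available signal by the regret. Put $\psi(\lambda)=\min\{\lambda,\lambda^2\}$.

**Lemma C.1.** *For $0<\kappa\le3/d$, on every path,*

$$\sum_t\psi\big(\kappa\|p_t\|\|q_t\|\big)\lesssim\kappa\sum_t\big(\|w_t\|^2+d\|\Theta_t\|^2\big).$$

*Proof.* Define $u_0^0=0$, $z_t^0=u_{t-1}^0-\xi_t$ and $u_t^0=\bar c_tz_t^0$. These vectors lie in the range of $\Pi$ and have norm at most $\sqrt d/(1-\rho)$. The difference $e_t=u_t-u_t^0$ satisfies

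$$e_t=C_te_{t-1}+w_t+(C_t-\bar c_tI)z_t^0.$$

Young's convolution inequality and Lemma A.2(c) give

$$\sum_t\|e_t\|^2\lesssim\sum_t\big(\|w_t\|^2+d\|\Theta_t\|^2\big).$$

Now $\|q_t\|\le\|e_t\|$ and $\|p_t\|\lesssim\sqrt d+\|e_t\|$. Use $\psi(\lambda)\le\lambda$ when $\|e_t\|^2\ge d$, and $\psi(\lambda)\le\lambda^2$ otherwise. In both cases, $\psi(\kappa\|p_t\|\|q_t\|)\lesssim\kappa\|e_t\|^2$. ∎

For the rest of the paper, fix an algorithm, viewed as a deterministic function of its observations and an independent random seed. Let $R$ be its worst-case regret over members of this family with variation at most $V$.

### C.2 Proof of Theorem 4.2

We use the following form of the Bakry–Émery and Brascamp–Lieb inequalities [16]. If a probability density on a Euclidean space equals $e^{-\|x\|^2/(2\tau^2)}$ times a log-concave function, then every Lipschitz $F$ satisfies

$$\mathrm{Ent}(F^2)\le2\tau^2\,\mathbb E\|\nabla F\|^2,\qquad\mathrm{Var}(F)\le\tau^2\,\mathbb E\|\nabla F\|^2.\tag{C.3}$$

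Here $\mathrm{Ent}(Y)=\mathbb E[Y\log Y]-\mathbb EY\log\mathbb EY$.

**Step 1: The prior.** Set

$$\tau=\min\Big\{\frac{\delta_0}{4\sqrt d},\ \max\Big\{\Big(\frac{\bar\eta}{T}\Big)^{1/3},\Big(\frac{\bar\eta V}{6dT}\Big)^{1/4}\Big\}\Big\},\qquad\ell=\lceil\bar\eta/\tau^3\rceil\le2\bar\eta/\tau^3.$$

It suffices to prove $R\gtrsim d^2\tau^2T$, so we may assume $R\le d^2\tau^2T$.

Split time into blocks of length $\ell$, the last possibly shorter. On each block, $\Theta_t$ is constant and drawn independently of the other blocks. Its entries are i.i.d. $\mathcal N(0,\tau^2)$, conditioned on $\|\Theta_t\|\le4\tau\sqrt n$. The conditioning event is convex. It has probability at least $1/2$, because the unconditioned norm has mean at most $2\tau\sqrt n$.

There are fewer than $T\tau^3/\bar\eta$ boundaries between blocks, and each contributes at most $6d\tau$ to the variation. By the choice of $\tau$, either there is no boundary or their total contribution is at most $V$. Every draw is therefore admissible.

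**Step 2: Information.** Fix a block $W$ with matrix $\Theta$. Let $\mathcal G_t$ be generated by the other blocks' matrices, the seed, and $(\xi_s,y_s)_{s\le t}$. Before $W$, this information is independent of $\Theta$.

For $t\in W$, condition on $\mathcal G_{t-1}$ and $\xi_t$. The action is then determined. Every likelihood factor is log-concave in $\Theta$, so the posterior satisfies (C.3). Put

$$S=p_t^T\Theta q_t/\bar\eta,\qquad\lambda=\tau\|p_t\|\|q_t\|/\bar\eta.$$

By the first inequality in (C.3), the conditional mutual information between $\Theta$ and $y_t$ is

$$\int\mathrm{Ent}\big(\varphi(y-S)^2\big)\,dy\le\tfrac{\pi^2}{2}\lambda^2.$$

It is also at most $\frac12\log(2\pi e(1+\lambda^2))$. Indeed, $\mathrm{Var}(S)\le\lambda^2$, and $\eta_t/\bar\eta$ has variance at most one and nonnegative differential entropy. The information is thus $O(\psi(\lambda))$.

Let $I_W=I(\Theta;\mathcal G_{\max W})$. The increments carry no information about $\Theta$. The chain rule, Lemma A.1, and Lemma C.1 with $\kappa=\tau/\bar\eta\le1/d$ give

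$$\sum_WI_W\lesssim\frac{\tau}{\bar\eta}\,d^2\tau^2T,\qquad\text{so}\qquad\frac1T\sum_W|W|\,I_W\lesssim d^2.\tag{C.4}$$

The prior density is at most $2(2\pi\tau^2)^{-n^2/2}$. For $t\in W$, the conditional differential entropy of $\Theta$ given $\mathcal G_{t-1}$ is therefore at least $\frac{n^2}2\log(2\pi\tau^2)-\log2-I_W$. Since Gaussians maximize entropy at a given variance,

$$\mathbb E\big\|\Theta-\mathbb E[\Theta\mid\mathcal G_{t-1}]\big\|_F^2\ge\frac{n^2\tau^2}{4e}\,e^{-2I_W/n^2}.\tag{C.5}$$

**Step 3: Good decisions yield good estimates.** Let $M_t=\mathbb E[u_t\xi_t^T\mid\mathcal G_{t-1}]$. We have $w_t=u_t-C_tu_{t-1}+C_t\xi_t$. Bessel's inequality for the independent signs in $\xi_t$ gives

$$\mathbb E\big[\|w_t\|^2\mid\mathcal G_{t-1},\Theta\big]\ge\|M_t+C_t\Pi\|_F^2.$$

Let $\Theta'$ be a conditionally independent copy of $\Theta$ given $\mathcal G_{t-1}$, and let $C_t'$ be the corresponding gain. By the triangle inequality and (C.2),

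$$4\,\mathbb E\|w_t\|^2\ge\mathbb E\|(C_t-C_t')\Pi\|_F^2\gtrsim\mathbb E\|\Theta-\Theta'\|_F^2.$$

The last expectation is twice the left side of (C.5). Sum over $t$, and apply Jensen's inequality with (C.4). This gives $R\gtrsim d^2\tau^2T$. ∎

### C.3 Proof of Theorem 4.3

Let $\beta\in(0,1)$ be a sufficiently small constant depending only on $\mu,L$. All implicit constants below are independent of $\beta$. Set

$$K=\Big\lfloor\frac{\log N}{8}\Big\rfloor\ge d^2,\qquad\gamma=\beta\sqrt{\frac{\bar\eta dV}{KT}},\qquad\Lambda=\sqrt{\frac{\bar\eta dKT}{V}}.$$

Since $K\gamma T=\beta\sqrt{\bar\eta dVTK}$, the theorem follows if $R>\beta K\gamma T$. We assume $R\le\beta K\gamma T$ and prove that $R\gtrsim K\gamma T$.

**Step 1: Changes at all scales.** For $k=1,\dots,K$, let

$$\epsilon_k=2^k\sqrt{K\gamma},\qquad\ell_k=\lceil\Lambda/\epsilon_k\rceil.$$

Because $\sqrt{Kd}\le2^K$ and $8^K\le\sqrt N$,

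$$\epsilon_K^2=\beta\,4^K\sqrt{Kd}\;\frac{\min\{V,1\}^2}{\sqrt N}\le\beta\min\{V,1\}^2.\tag{C.6}$$

For each $k$, partition time into windows of length $\ell_k$, the last possibly shorter. Give each window a *bump* $B=\epsilon_kO/\sqrt n$, where $O$ is a Haar-distributed $n\times n$ orthogonal matrix. Activate the bump with probability $\gamma/\epsilon_k^2\le1/4$. All these choices are independent. Let $\Theta_t$ be the sum of the active bumps whose windows contain $t$.

Every configuration satisfies $\|\Theta_t\|\le2\epsilon_K\le\delta_0$. Moreover, $\|\Theta_t\|$ is at most twice the norm of the largest active bump, so

$$d\,\mathbb E\|\Theta_t\|^2\le12K\gamma.$$

The expected variation is at most

$$\sum_k\frac T{\ell_k}\cdot2\sqrt2\,\epsilon_k\cdot\frac{\gamma}{\epsilon_k^2}\le\frac{3KT\gamma}{\Lambda}=3\beta V.$$

Let $G$ be the event that the variation is at most $V/2$. Then $\mathbb P(G^c)\le6\beta$. Put $\lambda_s=\|p_s\|\|q_s\|/(n\bar\eta)$. Conditioning on the sequence of matrices and applying Lemmas A.1 and C.1 gives

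$$\mathbb E\Big[\mathbf 1_G\sum_t\|w_t\|^2\Big]\lesssim\beta K\gamma T,\qquad\mathbb E\Big[\mathbf 1_G\sum_s\psi(\lambda_s)\Big]\lesssim\frac{K\gamma T}{\bar\eta d}.\tag{C.7}$$

**Step 2: Most bumps would go unnoticed.** Fix a pair $(k,t)$. Let $W$ be the scale-$k$ window containing $t$, and let $B$ be its bump. Write $\mathbb P^0$ and $\mathbb P^1$ for the laws conditional on this bump being inactive and active. These laws depend on $(k,t)$, and $\mathbb P^0\le2\mathbb P$. Let $C_t^0$ and $C_t^1$ be the gains in the two cases, with all other choices held fixed. Put

$$h_s=\min\{1,(p_s^TBq_s/\bar\eta)^2\}.$$

Let $E_{k,t}$ be the event that all four of the following hold:

1. The sequence with this bump inactive has variation at most $V/2$.
2. $\sum_{s\in W,\,s<t}h_s\le\sqrt\beta$.
3. $\|u_t-C_t^0z_t\|\le c_1\epsilon_k$.
4. $\|(C_t^1-C_t^0)z_t\|\ge2c_1\epsilon_k$.

Write $\operatorname{avg}$ for the uniform average over the $KT$ pairs $(k,t)$. We claim that

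$$\operatorname{avg}\mathbb P^0(E_{k,t})\ge\tfrac1{12}-O(\sqrt\beta).\tag{C.8}$$

*Conditions 1 and 3.* Under $\mathbb P^0$, condition 1 is the event $G$, so it fails with probability at most $12\beta$. Also $u_t-C_t^0z_t=w_t$. By Markov's inequality, (C.7) and $\epsilon_k^2\ge K\gamma$, the average probability that $G$ holds and condition 3 fails is $O(\beta)$.

*Condition 4.* Condition on all bumps, their activations, and the history before round $t$. Let

$$Y=\|(C_t^1-C_t^0)(u_{t-1}-\xi_t)\|^2.$$

Since $\|B\|_F=\epsilon_k$, (C.2) gives $\mathbb EY\ge9c_1^2\epsilon_k^2$. An affine function of independent signs has fourth moment at most three times its squared second moment. Cauchy–Schwarz therefore gives $\mathbb EY^2\le3(\mathbb EY)^2$. By Paley–Zygmund, $Y\ge\frac12\mathbb EY$ with probability at least $1/12$, and this implies condition 4.

*Condition 2.* Under $\mathbb P^0$, the matrix $O$ is independent of $G$ and of the trajectory jointly. Since $\mathbb E(p^TOq)^2=\|p\|^2\|q\|^2/n$, Jensen's inequality gives

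$$\mathbb E^0[\mathbf 1_Gh_s]\le2\,\mathbb E\big[\mathbf 1_G\min\{1,\epsilon_k^2\lambda_s^2\}\big].$$

At scale $k$, a round $s$ occurs in condition 2 for at most $\ell_k-1\le\Lambda/\epsilon_k$ values of $t$. The key inequality is that, for every $\lambda\ge0$,

$$\sum_{k=1}^K\frac{\min\{1,\epsilon_k^2\lambda^2\}}{\epsilon_k}\le4\psi(\lambda).\tag{C.9}$$

To see it, split the geometric sum at $\epsilon_k=1/\lambda$, which gives the bound $4\lambda$. The sum is also at most $2\epsilon_K\lambda^2\le2\lambda^2$. There is no factor $K$ in (C.9), which expresses that one action helps at essentially one scale.

Combining these estimates with (C.7),

$$\operatorname{avg}\ \mathbb E^0\Big[\mathbf 1_G\sum_{s\in W,\,s<t}h_s\Big]\lesssim\frac{\Lambda}{KT}\cdot\frac{K\gamma T}{\bar\eta d}=\beta.$$

By Markov's inequality, the average probability that $G$ holds and condition 2 fails is $O(\sqrt\beta)$. This proves (C.8).

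**Step 3: Activating the bump.** The event $E_{k,t}$ is determined by the following data: all bumps, all other activations, the seed, $\xi_1,\dots,\xi_t$, and $y_1,\dots,y_{t-1}$.

Define a third law $\mathbb P'$ on these data. For $s\in W$ with $s<t$, include the bump in $y_s$ as long as $\sum_{i\in W,\,i\le s}h_i\le\sqrt\beta$, and omit it afterwards. This rule is determined before $y_s$ is drawn. The laws $\mathbb P'$ and $\mathbb P^1$ agree on subsets of condition 2, so $\mathbb P'(E_{k,t})=\mathbb P^1(E_{k,t})$.

Compare $\mathbb P'$ with $\mathbb P^0$. By (C.1), their conditional laws for $y_s$ have Hellinger affinity at least $1-2h_s$ when the bump is included. All other conditional laws coincide. On every path, the product of the conditional affinities is thus at least $1-2\sqrt\beta$.

The affinity of the joint laws is the expectation of this product under the process whose conditional densities are the normalized geometric means of the two. It too is at least $1-2\sqrt\beta$. The total variation distance is therefore at most $2\beta^{1/4}$. For small $\beta$, (C.8) gives

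$$\operatorname{avg}\mathbb P^1(E_{k,t})\ge\tfrac1{24}.\tag{C.10}$$

**Step 4: Adding the scales.** Suppose $E_{k,t}$ holds and its bump is active. By condition 1 and (C.6), the variation is at most $V/2+2\sqrt2\epsilon_k\le V$. By conditions 3 and 4,

$$\|w_t\|=\|u_t-C_t^1z_t\|\ge c_1\epsilon_k.$$

The events for different $k$ may overlap. However, $\epsilon_k^2$ grows by a factor of four, so on every path

$$\|w_t\|^2\ge\tfrac34c_1^2\sum_k\epsilon_k^2\,\mathbf 1_{\{\|w_t\|\ge c_1\epsilon_k\}}.$$

Let $G'$ be the event that the variation is at most $V$. Lemma A.1 and (C.10) now yield

$$R\gtrsim\mathbb E\Big[\mathbf 1_{G'}\sum_t\|w_t\|^2\Big]\gtrsim\sum_{k,t}\epsilon_k^2\cdot\frac{\gamma}{\epsilon_k^2}\cdot\mathbb P^1(E_{k,t})\ge\frac{K\gamma T}{24}.$$

Since $K\asymp\log N$ and $\beta$ depends only on $\mu$ and $L$, this proves Theorem 4.3 and completes the proof of Theorem 4.1. ∎
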